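# Counting cuts in controlled sequent calculi

Claude

*Autonomous unpublished manuscript*

## Abstract

The controlled sequent calculi of Piazza and Sabatini for credulous default reasoning retain an atomic Cut rule. We ask how often a proof must use it. Suppose that the succedent is a clause and that the antecedent triggers all the defaults. We show that the least number of cuts lies between the nondeterministic and the deterministic decision tree size of an interpolant separating facts from defaults. If the antecedent mentions all the atoms involved, each bound is attained exactly by an equivalent antecedent. The same holds for the nesting depth of cuts.

For prerequisite-free theories, we determine the exact worst case over antecedents that mention every atom of the theory, and we prove that minimizing the number or the depth of cuts is PSPACE-complete. For arbitrary theories, Cut is eliminable only if the defaults add no consequences, even when finitely many extra-logical rules of the same format are added. Finally, with a single normal default, checking soundness at every sequent instead of only the last can raise the number of distinct cuts from linear to exponential.

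## 1. Introduction

Sextus Empiricus reports Chrysippus' story of a dog that reaches a three-way junction, sniffs two of the roads, and runs down the third without sniffing. The dog excludes the first two roads only by default, since a quarry may leave no scent. Its argument is therefore awkward to recast as a proof by cases. Once we suppose that the quarry took the first road, the default that excludes this road is defeated.

The difficulty takes a precise form in the controlled sequent calculi $\mathsf{G4}^\delta$ of Piazza and Sabatini [13]. There, a derivation is a *proof* only if every antecedent in it is compatible with the defaults used above it. Otherwise it is a *paraproof*. Safe Cut is admissible [13, Theorem 3.5], but an atomic Cut remains primitive. Remarks (B) and (C) in [13, §3.2] give a sequent that needs one such cut, and reject a way of eliminating it because it generates infinitely many rules. The following is a simplified version of their example.

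**Example 1.1.** Let $p$ and $q$ stand for 'the quarry went left' and 'the quarry went right', and take the default $\top:\neg p\,/\,\neg p$. Splitting the antecedent of $p\vee q\vdash q$ leads to $p\vdash q$, where the default is blocked. We must first cut on $p$:

$$\frac{p\vee q\vdash q,p\qquad\quad p\vee q\vdash q,\neg p}{p\vee q\vdash q}$$

The facts settle the left premise and the default settles the right one. The cut asks the question whose answer tells us which of the two sources to use.

How many questions of this kind does a proof need? We show that the answer is given by the query complexity of interpolants. Cuts act as queries and case distinctions act as nondeterministic guesses. The soundness checks can make every guess useless.

Earlier work on the size of default proofs concerns the calculi of Bonatti and Olivetti [2]. Egly and Tompits [3] showed that defaults can drastically shorten cut-free proofs. Beyersdorff et al. [1] showed that the credulous calculus has essentially the same size bounds as Gentzen's LK, for which no superpolynomial lower bound is known. Our lower bounds are unconditional and owe nothing to classical hardness, since classically valid sequents need no cuts at all.

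Several of our tools are standard. We read atomic cuts as queries, as in the correspondence between tree-like resolution and decision trees [12]. We extract interpolants from proofs, in the tradition of feasible interpolation [8, 14]. In the opposite direction, Hetzl and Jalali [6] obtain every classical interpolant, up to equivalence, from a proof with atomic cuts. What is particular to $\mathsf{G4}^\delta$ is that the cuts cannot be avoided, so that interpolants measure their number exactly.

Section 2 recalls the calculi and introduces the measures. Section 3 proves the correspondence and derives its consequences for worst cases, cut elimination and complexity. Section 4 gives examples, including the exponential gap between proofs and paraproofs. Section 5 lists open questions.

## 2. Preliminary notions and results

### 2.1. The $\mathsf{G4}^\delta$ calculi

Formulas are built from atoms with $\neg,\wedge,\vee$. We use $\Gamma,\Delta$ for finite multisets of formulas, and $\Theta,\Lambda,\Phi$ for *clauses*, that is, finite multisets of literals. We write $\Gamma\models\Delta$ when $\bigwedge\Gamma$ classically entails $\bigvee\Delta$. The members of $\Delta$ that are literals form the clause $\mathrm{lit}(\Delta)$.

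A *default theory* $\langle\mathcal W,\mathcal D\rangle$ consists of a finite consistent set $\mathcal W$ of formulas, with conjunction $W$, and a finite set $\mathcal D$ of defaults $B:C_1,\dots,C_k\,/\,D$. The prerequisite is $B$, there are $k\ge1$ consistent justifications $C_i$, and the conclusion $D$ is not a tautology. The theory is *prerequisite-free* if all prerequisites are tautologies. For $\mathcal A\subseteq\mathcal D$, let $D_{\mathcal A}$ be the conjunction of the conclusions in $\mathcal A$.

The calculus for $\langle\mathcal W,\mathcal D\rangle$ has the following components [13, Definition 3.2].

- **Axioms.** These contain only literals. The logical axioms express identity or display a complementary pair. The others are the non-tautological sequents obtained from the clauses of $W$ by resolution, contraction, and moving literals, complemented, across the turnstile.
- **Logical rules.** These are the usual invertible, context-sharing left and right rules for $\wedge,\vee,\neg\wedge,\neg\vee,\neg\neg$. None has a literal as principal formula, and none moves a formula across the turnstile.
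- **Structural rules.** These are the weakenings $LW$ and $RW$, a rule $\sigma$ that only adds constraints, and Cut, where the atom $p$ must occur in $\Gamma$ or $\mathcal W$:
$$\frac{\Gamma\vdash\Delta,p\qquad\Gamma\vdash\Delta,\neg p}{\Gamma\vdash\Delta}\ cut_{asa}$$
- **Extra-logical rules.** Each has a non-empty *label* $\mathcal A\subseteq\mathcal D$ and the form
$$\frac{\Gamma\vdash\Theta_1\quad\cdots\quad\Gamma\vdash\Theta_l}{\Gamma\vdash\Phi}\ \delta$$
Here $l\geq 0$, and the $\Theta_i$ list the non-tautological clauses of the prerequisites in $\mathcal A$.

Each default contributes a rule for every non-tautological clause obtained from its conclusion by resolution and contraction. Further, suppose that a non-tautological clause is obtained in this way from the conclusion of a rule together with $W$, or from the conclusions of two rules but from neither alone. Then it is either an axiom or the conclusion of a rule that pools the premises and labels involved. In particular, $W,D_{\mathcal A}\models\Phi$ for every extra-logical rule.

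Each sequent carries a *control pair* of conditions and constraints. It is empty at axioms and is passed downwards by union. An extra-logical rule adds the prerequisites of its label as conditions and the negated justifications as constraints. Let $\mathit{def}(\pi)$ be the union of the labels used in a derivation $\pi$, and put $D_\pi=D_{\mathit{def}(\pi)}$.

**Definition 2.1** ([13, Definitions 3.3 and 3.4]). The conclusion $\Gamma\vdash\Delta$ of $\pi$ is *sound* if:

- (a) none of its constraints follows from $W,\Gamma,D_\pi$;
- (b) for each subderivation $\rho$, the conditions of the conclusion of $\rho$ follow from $W$, $\Gamma$ and the conclusions of the defaults used strictly above the lowermost extra-logical rules of $\rho$.

A derivation is a *proof* if all its sequents are sound, and a *paraproof* otherwise.

We omit control pairs from the notation, so a proof of $\Gamma\vdash\Delta$ may end with any control pair.

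Call $\mathcal A\subseteq\mathcal D$ *compatible* with $\Gamma$ if $W,\Gamma,D_{\mathcal A},C$ is consistent for each justification $C$ in $\mathcal A$. Subsets of compatible sets are compatible. Condition (a) implies that $\mathit{def}(\pi)$ is compatible with $\Gamma$. The converse holds if $\pi$ does not use $\sigma$, and the derivations we construct never use it.

Call $\Gamma\vdash\Delta$ *classical* if $W,\Gamma\models\Delta$. The next lemma collects the basic facts about the calculus. Its last two parts are forms of Lee's subsumption theorem [9].

**Lemma 2.1.**

1. *If $\pi$ derives $\Gamma\vdash\Delta$, then $W,\Gamma,D_\pi\models\Delta$.*
2. *Every classical sequent has a proof without Cut, $\sigma$ or extra-logical rules.*
3. *If $W,D_{\mathcal A}\models\Theta$ and $W\not\models\Theta$, then some extra-logical rule has its label included in $\mathcal A$ and its conclusion included in $\Theta$.*

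*Proof.* Part (1) is an induction on $\pi$.

Say that a repetition-free clause *covers* $\Theta$ if it is included in $\Theta$ and is either an axiom or the conclusion of a rule with label included in $\mathcal A$. We show that every non-tautological $\Theta$ with $W,D_{\mathcal A}\models\Theta$ is covered. We use induction on the number of atoms of the theory missing from $\Theta$.

If none is missing, a valuation falsifying $\Theta$ falsifies a clause of $W$ or of a conclusion in $\mathcal A$. The contraction of that clause covers $\Theta$. If $p$ is missing, take clauses covering $\Theta,p$ and $\Theta,\neg p$. If one of them omits the new literal, it covers $\Theta$. Otherwise their contracted resolvent does, by the closure conditions. This gives (3).

For (2), decompose the sequent by the logical rules into classical sequents of literals. Each is a weakening of a logical axiom or, by the case $\mathcal A=\varnothing$ above, of an axiom coming from $W$. ∎

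### 2.2. Decision trees and interpolants

A *tree* is a finite binary tree with three kinds of node. A *query node* asks for the value of an atom and has one child for each answer. A *choice node* has two children and asks nothing. A *leaf* accepts or rejects. The tree is *deterministic* if it has no choice nodes.

A valuation *follows* a path if it agrees with all the answers on it. It is *accepted* if it follows a path from the root to an accepting leaf. For a node $\nu$, let $\Lambda_\nu$ contain $p$ for each answer $p=0$ on the path to $\nu$, and $\neg p$ for each answer $p=1$. A valuation follows this path exactly when it falsifies $\Lambda_\nu$.

The *size* of a tree is its number of query nodes, and its *depth* is the greatest number of query nodes on a branch. We define the size and depth of a derivation in the same way, **counting only cuts**. Throughout, $\mu$ stands for either measure. We write $\mathrm{cut}_\mu(\Gamma\vdash\Delta)$ for the least value of $\mu$ on a proof of $\Gamma\vdash\Delta$, with $\min\varnothing=\infty$.

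**Definition 2.2.** A *countermodel* of $\Gamma\vdash\Theta$ is a model of $W,\Gamma$ that falsifies $\Theta$. An *$\mathcal A$-interpolant* for $\Gamma\vdash\Theta$ is a tree that

- queries only atoms of $\Gamma$ and $\mathcal W$,
- accepts every countermodel, and
- accepts no model of $W,D_{\mathcal A}$ that falsifies $\Theta$.

Let $\mathrm{ndet}_\mu(\Gamma\vdash\Theta)$ be the least value of $\mu$ on an $\mathcal A$-interpolant, as $\mathcal A$ ranges over the sets compatible with $\Gamma$. Define $\mathrm{det}_\mu(\Gamma\vdash\Theta)$ likewise, with deterministic trees.

Both quantities depend only on the models and the atoms of $\Gamma$.

## 3. Cuts as queries

### 3.1. From interpolants to proofs

Say that $\Gamma$ *triggers* $\mathcal A$ if $W,\Gamma$ entail every prerequisite in $\mathcal A$. This is automatic in prerequisite-free theories.

**Lemma 3.1.** *Let $\mathcal A$ be compatible with $\Gamma$ and triggered by it. Let $\tau$ be a deterministic tree over the atoms of $\Gamma$ and $\mathcal W$ such that every leaf $\nu$ satisfies*
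$$W,\Gamma\models\Delta,\Lambda_\nu\qquad\text{or}\qquad W,D_{\mathcal A}\models\mathrm{lit}(\Delta),\Lambda_\nu .$$
*Then $\Gamma\vdash\Delta$ has a proof with the size and depth of $\tau$ that uses only defaults in $\mathcal A$.*

*Proof.* Apply Cut backwards as $\tau$ prescribes, reaching the sequents $\Gamma\vdash\Delta,\Lambda_\nu$. Close the classical ones by Lemma 2.1(2). Each of the others follows by $RW$ from the conclusion of a rule supplied by Lemma 2.1(3). The premises of that rule are classical, because $\Gamma$ triggers $\mathcal A$.

Every sequent with a non-empty control pair has antecedent $\Gamma$. Its conditions follow from $W,\Gamma$, and the defaults used above it lie in $\mathcal A$. Hence it is sound. ∎

Choice nodes can be simulated as well, provided that the antecedent is suitably written.

**Lemma 3.2.** *Let $\mathcal A$ be compatible with $\Gamma$ and triggered by it, and let $\tau$ be an $\mathcal A$-interpolant for $\Gamma\vdash\Theta$. There is a formula $G$ equivalent to $\bigwedge\Gamma$ such that $G\vdash\Theta$ has a proof with the size and depth of $\tau$.*

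*Proof.* Put $F=\bigwedge\Gamma$ and $H=D_{\mathcal A}\vee\bigvee\Theta\vee\neg W$. For a node $\nu$, with children $\nu0$ and $\nu1$ if it has any, define
$$G_\nu=\begin{cases}F&\text{at an accepting leaf,}\\ F\wedge H&\text{at a rejecting leaf,}\\ G_{\nu0}\vee G_{\nu1}&\text{at a choice node,}\\ (G_{\nu0}\vee p)\wedge(G_{\nu1}\vee\neg p)&\text{at a node querying }p.\end{cases}$$
By induction, a valuation satisfies $G_\nu$ exactly when it satisfies $F$ and either satisfies $H$ or is accepted by the subtree at $\nu$. Every model of $F\wedge\neg H$ is a countermodel, so $\tau$ accepts it. Hence the formula $G$ at the root is equivalent to $F$.

We derive $G_\nu\vdash\Theta,\Lambda_\nu$ by induction.

- At an accepting leaf we have $W,D_{\mathcal A}\models\Theta,\Lambda_\nu$, and Lemma 3.1 applies with a one-node tree.
- At a rejecting leaf the sequent is classical. Indeed $W,F,D_{\mathcal A}\models\Theta$, since $\tau$ would have to both accept and reject a counterexample.
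- At a choice node we apply $L\vee$.
- At a query node we cut on $p$. To the premise with $p$ on the right, apply $L\wedge$ backwards and then split $G_{\nu0}\vee p$. One case has $p$ on both sides. The other follows by $LW$ from $G_{\nu0}\vdash\Theta,\Lambda_{\nu0}$. The second premise is symmetric.

Every antecedent at or below an extra-logical rule entails $F$ and follows from $F\wedge D_{\mathcal A}$. It therefore triggers $\mathcal A$, and $\mathcal A$ is compatible with it. So the derivation is a proof. ∎

### 3.2. From proofs to interpolants

Let $\pi$ derive $\Gamma\vdash\Theta$. Its *trunk* is obtained by deleting everything above the conclusions of extra-logical rules. All succedents in the trunk are clauses, so it contains no right logical rule.

A *trace* of a valuation $v$ is a branch of the trunk along which $v$ satisfies each antecedent and falsifies each succedent. Logical and structural rules preserve truth under $v$, and axioms are true in all models of $W$. Hence every countermodel has a trace, and all its traces end at extra-logical rules.

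**Lemma 3.3.** *Every derivation $\pi$ of $\Gamma\vdash\Theta$ yields a $\mathit{def}(\pi)$-interpolant of no greater size and depth.*

*Proof.* Turn each cut of the trunk into a query, assigning the answer $0$ to the premise with the cut atom $p$. Turn binary left rules into choice nodes, axioms into rejecting leaves, and extra-logical rules into accepting leaves. Skip the remaining rules.

Only atoms of $\Gamma$ and $\mathcal W$ are queried, and each countermodel is accepted along a trace. Conversely, let $u$ falsify $\Theta$ and follow an accepting branch. Every succedent on that branch consists of literals of $\Theta$ and cut literals, and $u$ falsifies all of them. So $u$ falsifies the conclusion of an extra-logical rule, and is not a model of $W,D_\pi$. ∎

This lemma applies to paraproofs too. We now use soundness to remove the choice nodes.

**Definition 3.1.** A formula $A$ is *decisive* if $W,A\models D$ or $W,A\models\neg D$ for each conclusion $D$ of a default. A sequent is *rigid* if it has the form
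$$A_1\vee(A_2\vee(\cdots\vee A_k))\vdash\Theta,$$
where each $A_i$ is decisive or satisfies $W,A_i\models\Theta$. The subformulas $A_i\vee(\cdots\vee A_k)$ with $i<k$ are the *tails* of its antecedent.

For instance, a conjunction of literals that fixes every atom of the theory is decisive.

**Lemma 3.4.** *Let $\pi$ be a proof of a rigid sequent. Every antecedent on a trace of a countermodel is a tail or is empty. Moreover, $\pi$ yields a deterministic $\mathit{def}(\pi)$-interpolant of no greater size and depth.*

*Proof.* A trace can leave the tails and the empty antecedent only through a sequent $A_i\vdash\Lambda$. Let $\rho$ be the subproof of such a sequent.

If $W,A_i\models\Theta$, no countermodel satisfies $A_i$. Suppose instead that $A_i$ is decisive. If $\mathit{def}(\rho)\neq\varnothing$, compatibility makes $W,A_i,D_\rho$ consistent, and decisiveness then gives $W,A_i\models D_\rho$. This entailment is trivial if $\mathit{def}(\rho)=\varnothing$. By Lemma 2.1(1), $W,A_i\models\Lambda$. So in neither case does the sequent lie on a trace of a countermodel.

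Now take the tree of Lemma 3.3 and replace the subtree of each such sequent by a rejecting leaf. All countermodels are still accepted, and no new valuation is. Every remaining choice node comes from splitting a tail, so one of its children is a rejecting leaf. Replace the node by its other child. ∎

We can now state the central result.

**Theorem 3.1.** *Let $\Gamma$ trigger $\mathcal D$, and let $s$ be the sequent $\Gamma\vdash\Theta$. For both size and depth:*

1. $\mathrm{ndet}_\mu(s)\le\mathrm{cut}_\mu(s)\le\mathrm{det}_\mu(s)$.
2. *If $s$ is rigid, then $\mathrm{cut}_\mu(s)=\mathrm{det}_\mu(s)$.*
3. *Suppose that $\Gamma$ contains all atoms of the theory and of $\Theta$. As $G$ ranges over the formulas equivalent to $\bigwedge\Gamma$ with the same atoms,*
$$\min_G\ \mathrm{cut}_\mu(G\vdash\Theta)=\mathrm{ndet}_\mu(s),\qquad \max_G\ \mathrm{cut}_\mu(G\vdash\Theta)=\mathrm{det}_\mu(s).$$

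*Proof.* The lower bounds in (1) and (2) follow from Lemmas 3.3 and 3.4, since the defaults of a proof are compatible with $\Gamma$. A deterministic interpolant satisfies the first alternative of Lemma 3.1 at rejecting leaves and the second at accepting leaves. This gives the upper bound.

In (3), every $G$ obeys the bounds in (1). Lemma 3.2 attains the lower one. By (2), the full disjunctive normal form of $\bigwedge\Gamma$, bracketed to the right, attains the upper one. If $\Gamma$ is inconsistent, all these quantities are $0$. ∎

### 3.3. The cuts required by a theory

Let the theory have $n$ atoms and $m$ defaults. Call $\Gamma$ *full* if it contains all $n$ atoms. Any antecedent can be made full by adding formulas $p\vee\neg p$.

A *process* for $\Gamma$ is a set of defaults compatible with $\Gamma$, ordered so that each prerequisite follows from $W,\Gamma$ and the earlier conclusions. The next lemma is a quantitative form of adequacy [13, Theorem 3.8].

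**Lemma 3.5.** *If $\Gamma\vdash\Delta$ is provable, then $W,\Gamma,D_{\mathcal A}\models\Delta$ for some process $\mathcal A$. Conversely, if there is such a process and $\Gamma$ is full, the sequent has a proof of depth at most $nm$ whose number of cuts is bounded in terms of the theory alone.*

*Proof.* Given a proof $\pi$, apply Definition 2.1(b) at its root to the subderivations that end with an extra-logical rule. The prerequisites of each such rule follow from $W,\Gamma$ and the conclusions of defaults used strictly above it. Order $\mathit{def}(\pi)$ by the least height of a subderivation using each default. This is a process, and Lemma 2.1(1) gives the entailment.

Conversely, let $\mathcal A_i$ consist of the first $i$ defaults of a process. By induction on $i$, we derive in depth at most $ni$ every $\Gamma\vdash\Delta'$ with $W,\Gamma,D_{\mathcal A_i}\models\Delta'$. For $i=0$ the sequent is classical. For $i>0$, cut on all $n$ atoms. At a leaf $\nu$, either the sequent is classical, or $W,D_{\mathcal A_i}\models\Lambda_\nu$ and Lemma 2.1(3) supplies a rule. The premises of this rule follow from $W,\Gamma,D_{\mathcal A_{i-1}}$, so the inductive hypothesis applies.

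We can fix one rule in advance for each of the finitely many pairs $(\mathcal A_i,\Lambda_\nu)$. This bounds the number of cuts. All sequents with non-empty control pairs have antecedent $\Gamma$. They satisfy (a) by compatibility, and (b) by Lemma 2.1(1) applied to the premises of extra-logical rules. ∎

Thus $\mathrm{cut}_\mu$ has a finite maximum over the provable sequents with full antecedent and arbitrary succedent. We denote it by $\mathrm{cut}_\mu(\mathcal W,\mathcal D)$.

For a formula $D$ in the atoms of the theory, let $\mathrm{tree}_\mu(D)$ be the least value of $\mu$ on a deterministic tree over these atoms that computes $D$ on the models of $W$. Call $\mathcal A$ *saturated* if, for some $\Gamma_0$, it is compatible with $\Gamma_0$ and no $\mathcal A'$ compatible with $\Gamma_0$ makes $W\wedge D_{\mathcal A'}$ strictly stronger than $W\wedge D_{\mathcal A}$.

**Theorem 3.2.** *For every prerequisite-free theory,*
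$$\mathrm{cut}_\mu(\mathcal W,\mathcal D)=\max\{\mathrm{tree}_\mu(D_{\mathcal A}) : \mathcal A\text{ is saturated}\}.$$
*In particular, for $\mathcal W=\varnothing$ and the single default $\top:D\,/\,D$, the worst-case number and depth of cuts are exactly the decision tree size and depth of $D$.*

*Proof.* ($\le$) Let $\pi$ prove $\Gamma\vdash\Delta$, with $\Gamma$ full. Among the sets $\mathcal A$ compatible with $\Gamma$ such that $W,D_{\mathcal A}\models D_\pi$, choose one for which $W\wedge D_{\mathcal A}$ is maximally strong. It is saturated, and $W,\Gamma,D_{\mathcal A}\models\Delta$. Any deterministic tree computing $D_{\mathcal A}$ on the models of $W$ then meets the hypothesis of Lemma 3.1.

($\ge$) Let $\Gamma_0$ witness that $\mathcal A$ is saturated. We may assume $W\not\models D_{\mathcal A}$. Take a new atom $q$. Let $L$ be the full disjunctive normal form, bracketed to the right, of
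$$W\wedge\bigl(\neg D_{\mathcal A}\vee(\textstyle\bigwedge\Gamma_0\wedge q)\bigr),$$
over $q$ and the atoms of $\Gamma_0$ and of the theory. Then $L$ is full and $L\vdash q$ is rigid.

Whenever $W,D_{\mathcal A'}\models D_{\mathcal A}$, we have
$$W\wedge L\wedge D_{\mathcal A'}\equiv W\wedge\textstyle\bigwedge\Gamma_0\wedge D_{\mathcal A'}\wedge q .$$
Such a set $\mathcal A'$ is therefore compatible with $L$ exactly when it is compatible with $\Gamma_0$. Taking $\mathcal A'=\mathcal A$, we see from Lemma 3.5 that $L\vdash q$ is provable.

Let $\pi$ be any proof of it. From $W,L,D_\pi\models q$ we get $W,D_\pi\models D_{\mathcal A}$. Hence $\mathit{def}(\pi)$ is compatible with $\Gamma_0$, and saturation gives $W\wedge D_\pi\equiv W\wedge D_{\mathcal A}$. In the interpolant of Lemma 3.4, set all atoms outside the theory to $0$. The resulting tree computes $\neg D_{\mathcal A}$ on the models of $W$, so $\mu(\pi)\ge\mathrm{tree}_\mu(D_{\mathcal A})$. ∎

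### 3.4. Supplementary rules and shared subproofs

One might hope to save cuts with a better stock of extra-logical rules. A *supplementary rule* has the form $\delta$, with fixed clauses $\Theta_1,\dots,\Theta_l,\Phi$ and a non-empty label $\mathcal A$. It adds the constraints of $\mathcal A$, and we require only that
$$W,D_{\mathcal A},\textstyle\bigvee\Theta_1,\dots,\bigvee\Theta_l\models\Phi .$$
The rule leading from $\Gamma\vdash p,q$ to $\Gamma\vdash q$, which would absorb the cut of Example 1.1, is of this kind. Lemma 2.1(1) remains true when supplementary rules are added. In the definitions of trunk and trace we treat them as extra-logical rules.

**Theorem 3.3.** *For any default theory, the following are equivalent:*

1. *Every provable sequent is classical.*
2. *Every provable sequent has a cut-free proof.*
3. *There is a finite set of supplementary rules with which every provable sequent has a cut-free proof.*

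*Proof.* Lemma 2.1(2) gives (1)⇒(2), and (2)⇒(3) is trivial.

Fix finitely many supplementary rules, and let $\Gamma\vdash\Delta$ be provable but not classical. Take an atom $q$ absent from the theory, the sequent and these rules. Form $\Gamma'$ by adding to $\Gamma$ the formula $\neg\bigvee\Delta\vee q$ and enough tautologies to make it full. A process for $\Gamma$ is a process for $\Gamma'$, so $\Gamma'\vdash q$ is provable by Lemma 3.5. This sequent has a countermodel.

In a cut-free derivation, a trace of the countermodel ends at an extra-logical rule whose succedent is included in $\{q\}$. Since $q$ is new, that succedent is empty. By Lemma 2.1(1), the antecedent there is inconsistent with $W$ and the conclusions of the defaults used. The sequent carries a constraint, so it is unsound. ∎

For a single normal default, supplementary rules do not improve the worst case by even one cut. Sharing subproofs also helps little. Call two cuts *distinct* if their premises differ, disregarding control pairs. The number of distinct cuts is a lower bound on the size of any representation of the proof as a directed acyclic graph.

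Let $\mathrm{cov}(D)$ be the least number of conjunctions of literals, each entailing $D$ or $\neg D$, that together cover all valuations.

**Theorem 3.4.** *Let $\mathcal W=\varnothing$, let $\top:D\,/\,D$ be the only default, and let $A\equiv\neg D$. Add finitely many supplementary rules, and let $q$ be absent from them and from $A$ and $D$. Every proof $\pi$ of $A\vee q\vdash q$ satisfies $\mu(\pi)\ge\mathrm{tree}_\mu(D)$ and contains at least $\mathrm{cov}(D)/2$ distinct cuts.*

*Proof.* Suppose that an extra-logical rule in $\pi$ has succedent $\Phi$ and that its antecedent is $A\vee q$ or empty. Then $D,q\models\Phi$ by Lemma 2.1(1). As $q$ is absent from $D$ and $\Phi$, we obtain
$$D\models\Phi.\tag{$*$}$$
The sequent $A\vee q\vdash q$ is rigid. The construction in Lemma 3.4 leaves only accepting leaves of the kind just considered, so by ($*$) it still produces a deterministic interpolant. With $q=0$ this computes $\neg D$, which proves the first claim.

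For a clause $\Lambda$, let $t(\Lambda)$ be the conjunction of the complements of its literals other than $q$. It suffices to show that each valuation $v$ with $v(q)=0$ satisfies some $t(\Lambda)$ entailing $D$ or $\neg D$, where $\Lambda$ is the succedent of a premise of a cut.

If $v\models\neg D$, take a trace of $v$. Let $\Lambda$ be the succedent of the last cut premise on it, or $\{q\}$ if there is none. The trace ends with a succedent $\Phi$ included in $\Lambda$. By ($*$), $t(\Lambda)\models\neg D$.

If $v\models D$, move upwards from the root through $RW$, $\sigma$ and cuts, always choosing a premise whose succedent $v$ falsifies. Define $\Lambda$ as before, and consider the first other rule encountered.

- It is not an axiom, because the antecedent is $A\vee q$.
- It is not extra-logical, by ($*$).
- It is not $LW$, by Lemma 2.1(1) applied to the premise.

So it is $L\vee$. Its premise with antecedent $A$ is classical, since $A$ is decisive. Hence $A\models\Lambda$, and $t(\Lambda)\models D$.

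In both cases $v$ satisfies $t(\Lambda)$. Since $D$ is neither valid nor contradictory, $t(\Lambda)$ is not the empty conjunction. So $\Lambda$ does come from a cut. ∎

Ehrenfeucht and Haussler [4] proved that a function $D$ of $n\geq2$ variables has a decision tree of size $2^{O(\log^2\mathrm{cov}(D)\,\log n)}$; see also [7]. Combine this with Theorems 3.2 and 3.4. If the one sequent $A\vee q\vdash q$ has a proof with $c$ distinct cuts, then every provable sequent of that theory with full antecedent has a proof with $2^{O(\log^2(2c)\log n)}$ cuts in total.

### 3.5. The complexity of minimizing cuts

Credulous consequence for normal defaults is $\Sigma_2^p$-complete [5]. To locate the problem of minimizing cuts, we use a theorem of Loff and Milovanov [10]: *it is PSPACE-hard to decide, given a Boolean circuit and a number $k$, whether the function it computes has a deterministic decision tree of depth at most $k$.* We combine it with the familiar substitution of parities for variables, which converts depth into size (cf. [15]).

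**Theorem 3.5.** *For both size and depth, it is PSPACE-complete to decide whether $\mathrm{cut}_\mu(\Gamma\vdash\Delta)\le K$, given a prerequisite-free theory, a sequent and $K$ in binary. Hardness holds for provable sequents, with $\mathcal W=\varnothing$ and one normal default.*

*Proof.* *Membership.* A *state* is a tuple $(\Gamma',\Delta',\Lambda,\mathcal A)$, where $\Lambda$ is a set of literals on distinct atoms and $\mathcal A$ is compatible with $\Gamma'$. It is *terminal* if $W,\Gamma'\models\Delta',\Lambda$ or $W,D_{\mathcal A}\models\mathrm{lit}(\Delta'),\Lambda$.

A *move* either applies a logical rule or a weakening backwards to $\Gamma'\vdash\Delta'$, or performs a permitted cut on an atom absent from $\Lambda$ and stores the cut literal in $\Lambda$. For each premise it also selects a subset of $\mathcal A$ compatible with the new antecedent.

A tree of moves from a state $(\Gamma,\Delta,\varnothing,\mathcal A)$ to terminal states gives a proof with the same cuts, by Lemma 3.1 at the leaves. Conversely, a proof gives such a tree of no greater size and depth. At a subproof $\rho$, select $\mathit{def}(\rho)$. Ignore $\sigma$ and weakenings of cut literals. At a cut on an atom already in $\Lambda$, pass to the premise whose cut literal is in $\Lambda$.

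Give atoms and negations weight $1$, and binary connectives weight $2$. Every move other than a cut lowers the weight of $\Gamma',\Delta'$, and no atom is cut twice on a branch. Branches therefore have polynomial length, and a depth-first recursion computes the minimum in polynomial space.

*Hardness.* Let a circuit compute $f$, and let $k$ be at most its number of inputs. Replacing $(f,k)$ by $(f\oplus x_0,k+1)$ for a new input $x_0$, we may assume that $f$ is not constant. Put $t=k+2$, and represent each input by the parity of its own block of $t$ atoms. Parities have formulas of quadratic size.

Let $D$ say that the gate values are correct and the output is $1$, using one new atom per gate. Let $A$ say that the gate values are correct and the output is $0$, representing each gate by the parity of a block of $tk+2$ further atoms. Take the default $\top:D\,/\,D$. Since $A\models\neg D$, the sequent $s=(A\vee q\vdash q)$ is rigid, where $q$ is new. So $\mathrm{cut}_\mu(s)=\mathrm{det}_\mu(s)$. This value is finite, because querying all the input blocks gives an interpolant.

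If $f$ has decision tree depth at most $k$, there is a deterministic interpolant of depth at most $tk$ and size at most $2^{tk}-1$. We take these as the bounds $K$.

Conversely, a deterministic interpolant meeting either bound has at most $2^{tk}$ leaves. Walk down it, answering $0$ for $q$ and repeating earlier answers when necessary. If a newly queried atom is not the last unqueried one in its block, move to a child with at most half of the leaves. This can happen at most $tk$ times, so the last atom of a gate block is never reached. At the last atom of an input block, ask for that input of $f$ and answer accordingly.

Each input asked for accounts for $t-1$ halving steps. The number of inputs asked for is thus at most $tk/(t-1)<k+1$.

Any input vector consistent with the answers is represented by a valuation that follows the path, falsifies $q$, and assigns correct gate values in both $A$ and $D$. This uses the fact that the gate atoms of $D$ cannot be queried. The valuation satisfies $A$ if $f=0$ and satisfies $D$ if $f=1$. The leaf therefore determines the value of $f$, and $f$ has depth at most $k$. ∎

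## 4. Where the cuts come from: examples

In all the examples, $\mathcal W=\varnothing$.

**Example 4.1** (The price of local soundness). Let
$$A=\bigvee_{i\le r}(x_i\wedge y_i),\qquad D=\bigwedge_{i\le r}(\neg x_i\vee\neg y_i),$$
with the single default $\top:D\,/\,D$. Its calculus has just $r$ extra-logical rules. The sequent $A\vee q\vdash q$ expresses a routine diagnosis. A machine has stopped, so one of $r$ pairs of components has failed or the power is off. By default no pair has failed, so the power is off.

Consider the $2^r$ valuations that make exactly one atom of each pair false. A conjunction of literals entailing $D$ is satisfied by at most one of them. By Theorem 3.4, **every proof has at least $2^{r-1}$ distinct cuts**.

Yet there is a paraproof with $O(r)$ inferences, $2r$ cuts and a sound conclusion. Split the antecedent, and in the case $x_i\wedge y_i$ cut on $x_i$ and then on $y_i$. The exponential cost is thus due entirely to the checks at intermediate sequents.

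A single safe cut on $A$ would also suffice. Its premises $A\vee q\vdash q,A$ and $A\vee q\vdash q,\neg A$ have cut-free proofs with $O(r)$ inferences. So any procedure that eliminates safe Cut, as in [13, Theorem 3.5], has exponential cost.

**Example 4.2** (The restriction on cut atoms). Let $A=\bigwedge_{i\le r}(\neg x_i\vee\neg y_i)$. Let $D$ say that some $z_i$ is true and that $x_i\wedge y_i$ holds for the least such $i$. Take the default $\top:D\,/\,D$.

The formula $D$ has a decision tree of size $3r$. If cuts on the $z_i$ were permitted, the construction of Lemma 3.1 would prove $A\vee q\vdash q$ with $3r$ cuts. But these atoms do not occur in the antecedent. Every assignment to the $x_i,y_i$ that falsifies $A$ extends to a model of $D$, so a deterministic interpolant must compute $A$ when $q=0$. By the count in Example 4.1, it has at least $2^r$ leaves.

Theorem 3.1(2) now gives a lower bound of $2^r-1$ cuts. Hence the elimination of atomic non-semi-analytic cuts in [13, Theorem 3.4] is already exponential, and fullness cannot be dropped from Theorem 3.2.

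**Example 4.3** (Chains of prerequisites). Let $m=2^h$, and let $\Lambda_1,\dots,\Lambda_m$ be the clauses containing exactly one literal on each of $h$ given atoms. Take further atoms $g,x_1,\dots,x_r$, and put
$$\Theta_i=\Lambda_i,g,\qquad D_i=\textstyle\bigvee\Theta_i\vee\neg x_1\vee\dots\vee\neg x_r .$$
The $i$-th default is $\bigvee\Theta_{i-1}:D_i\,/\,D_i$, with prerequisite $\top$ for $i=1$.

Identify valuations of these atoms with conjunctions of literals. Let $v_i$ be the unique valuation falsifying $D_i$, let $u$ be any valuation satisfying $g$, and put $L=v_m\vee(\cdots\vee(v_1\vee u))$. The defaults form a process for $L$, so $L\vdash\Theta_m$ is provable. It has a deterministic interpolant of depth $r$.

We claim that every proof of $\Gamma\vdash\Theta_i$ has depth at least $ri$ whenever $\Gamma$ is empty or is a tail of $L$ containing $v_i$. By Lemma 3.4, a trace of $v_i$ ends at an extra-logical rule whose antecedent $\Gamma'$ is again of this kind. Its conclusion $\Phi$ is false under $v_i$, so its label contains the $i$-th default.

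Flipping any $x_j$ in $v_i$ gives a model of all the conclusions. Hence $\Phi$ contains every $\neg x_j$, and the trace passes through at least $r$ cuts. For $i>1$, one premise of the rule is $\Gamma'\vdash\Theta_{i-1}$, and the claim follows by induction.

The theory has $n=r+h+1$ atoms, so the depth is at least $nm/2$ when $r>h$. Thus the depth bound of Lemma 3.5 is optimal within a factor of two on this family. The triggering hypothesis cannot be dropped from Theorem 3.1.

## 5. Concluding remarks

The cuts of a controlled proof decide which countermodels must be left to the defaults. When the defaults are triggered, their number ranges from the nondeterministic to the deterministic complexity of that decision, depending on how the facts are written. Local soundness is what forces the deterministic extreme. In particular, no finite supply of rules in the format of [13] removes Cut from a calculus whose defaults have any effect.

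Some questions remain open. For theories with prerequisites we have a general bound on depth and a nearly matching example, but no exact formula like Theorem 3.2. Example 4.3 shows that such a formula would have to reflect the order in which a Łukaszewicz extension [11] is generated.

We have also treated only the calculi for defaults. In the deontic calculi of [13], facts are kept in a repository, apart from the deontic assumptions. It remains to be seen how the cuts needed to establish the factual condition of a norm combine with those needed to use its conclusion.
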